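\documentclass[11pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\size}{size}
\newcommand{\margin}{\mathrm{margin}}
\newcommand{\sadd}{\mathrm{singleton\hbox{-}add}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\greedyav}{\textsc{greedyAV}}
\newcommand{\phragmen}{\textsc{Phragm\'en}}
\newcommand{\equalshares}{\textsc{Equal-Shares}}
\newcommand{\av}{\textsc{AV}}
\newcommand{\ph}{\textsc{Ph}}
\newcommand{\eq}{\textsc{Eq}}
\newcommand{\firstsuccess}{\textsc{First-Success}}
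\newcommand{\minpenalty}{\textsc{Min-Penalty}}

\title{Faithful Evaluation of Losing Projects in Proportional Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A losing project in participatory budgeting can be told how many new voters, each approving only this project, it would have needed. We ask if this number can reflect the project's true margin, i.e., the smallest number of arbitrary ballots whose addition or deletion funds it. Under \greedyav, \phragmen, and \equalshares, the two can differ by a factor linear in the number of voters, and the margin is NP-hard to approximate. We show that proportionality and efficiency do not force this. For approval elections that choose $k$ of $m$ candidates, we give a polynomial-time rule that satisfies extended justified representation (EJR), under which such new voters never hurt their candidate and the two numbers agree up to a factor of $O(k^5\log m)$, however many voters there are. The rule uses a random table, drawn once before the vote, which with high probability works for all ballot profiles at once. For general costs we obtain a $(1+\eps)$-approximation of EJR up to any project. The factor and the running time then depend polynomially on $1/\eps$ and on the ratio $K$ of the budget to the lowest cost, and a factor of $\Omega(K)$ is unavoidable. If we only require that the new voters never hurt, then a deterministic polynomial-time rule gives exact EJR up to any project for all costs.
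\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In participatory budgeting (PB), residents cast approval ballots over a list of priced projects, and a voting rule picks those to be paid for from a budget $B$. The usual rule is \greedyav, but some cities have moved to \equalshares{} \citep{PS20,PPS21} which, like \phragmen{} \citep{BFJL17,LCG22}, aims to give each group of voters its share of the money. Such proportional rules are harder to follow, so \citet{Source} proposed to give each losing project an information package that says what it would have taken to win. If a single number is to be reported, they suggest the \emph{add-singletons measure}: the number of new voters, each approving only this project, that get it funded.

The purpose of this number is to say how close the project was. Yet consider the following instance, with budget $B=5$ and $10\,000$ voters:
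\begin{center}
\begin{tabular}{cc|cccc}
\multicolumn{2}{c}{} & \multicolumn{4}{c}{numbers of voters}\\
proj. & cost & 3500 & 2000 & 2000 & 2500\\
\midrule
$a$ & 2 & \checkmark & \checkmark & - & -\\
$b$ & 2 & \checkmark & - & \checkmark & -\\
$c$ & 2 & - & - & \checkmark & \checkmark\\
$p$ & 2 & - & \checkmark & - & \checkmark\\
\bottomrule
\end{tabular}
\end{center}
With ties broken alphabetically, both \equalshares{} and \phragmen{} start with $a$. This takes money from $2000$ supporters of $p$ and from no supporter of $c$, so the second and last funded project is $c$. The same happens if $p$ recruits up to $1000$ new voters. The package therefore reports that $p$ was $1001$ voters short, which is more than a fifth of its support. However, a single additional voter who approves only $b$ changes the outcome to $\{b,p\}$. In truth, $p$ lost by one ballot.

Under \equalshares{} the measure has a second defect: it is not a threshold. A new voter who approves only a funded project can make it lose \citep[Proposition~A.3]{LS23}, and \citet{Source} observed this on real data.

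One could hope to repair the measure, but we will see that no efficiently computable number tracks the true margin under these rules. So the question is about the rules themselves. Let us call a rule \emph{faithful} if its add-singletons measure approximates the true margin within a factor that does not depend on the number of voters. In committee elections, where all costs are equal to one, \greedyav{} is faithful but not proportional. Proportional Approval Voting (PAV) is faithful and proportional, but NP-hard to compute. Rules like \equalshares{} are proportional and efficient because they commit to one project at a time, and for this very reason one near-tie can redirect everything that follows. It is natural to suspect that a rule can have only two of the three properties. We show that it can have all of them.

\paragraph{Technical Contribution.}
Let $n$ and $m$ be the numbers of voters and projects, and let $K$ be the ratio of the budget to the lowest cost. First, we show that under \greedyav{} (with general costs), \phragmen, and \equalshares, the measure can exceed the margin by a factor of $\Omega(n)$, and that the margin is NP-hard to approximate within $n^{1-\delta}$ for every $\delta>0$ (Theorem~\ref{thm:hard}).

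Second, we remove the threshold defect. We give a deterministic polynomial-time rule that is exhaustive, satisfies EJR up to any project (as \equalshares{} does), and never drops a project because of a new voter who approves only this project (Theorem~\ref{thm:first}). To the best of our knowledge, no polynomial-time EJR rule with this property was known, even for committees.

Our main result is Theorem~\ref{thm:main}. It gives a polynomial-time committee rule that satisfies EJR, has the threshold property, and is faithful with factor $O(k^5\log m)$, where $k$ is the committee size. For general costs, the rule protects groups that are larger by a factor of $1+\eps$ than EJR up to any project requires. Its factor is $O(K^3\eps^{-2}\log(2mK/\eps))$, and it runs in time polynomial in the input size, $K$, and $1/\eps$. The rule needs a table of random numbers. Like a tie-breaking order, the table is drawn once and can be published before the vote. With high probability it works for \emph{all} ballot profiles, including those chosen with knowledge of the table. Finally, if running time is no concern, the best possible factor for general costs and constant $\eps$ is $\Theta(K)$ (Theorem~\ref{thm:opt}).

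These are possibility results. The factor in Theorem~\ref{thm:main} is too large to matter for today's cities, and we do not claim that our rules are monotone under cost reductions or under adding approvals to existing ballots. Proofs not given in the main text are in the appendix.

\section{Preliminaries}\label{sec:prelim}

A \emph{PB instance} $E=(P,V,B)$ has a set $P$ of $m$ projects, a multiset $V$ of $n\geq1$ voters, and an integer budget $B$. A voter $v$ is described only by her approval set $A(v)\subseteq P$, so rules cannot tell new voters from old ones. Each project $c$ has an integer cost $1\leq\cost(c)\leq B$, and the voters who approve it are its \emph{supporters}. We write $\cmin$ for the lowest cost and put $K=B/\cmin$. A \emph{committee election} has unit costs and $B=k\leq m$, so that $K=k$.

A set $W\subseteq P$ is \emph{feasible} if $\cost(W)\leq B$. It is \emph{exhaustive} if, in addition, no proper superset is feasible. A \emph{rule} $f$ maps each instance to a feasible set of \emph{funded} projects; the others are \emph{losing}. We treat $P$, the costs, $B$, and a tie-breaking order over $P$ as fixed, and only vary the voters. We use three standard rules:

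\begin{description}
\item[\greedyav{} (\av).] It goes through the projects from the most to the least approved, and takes each one that still fits in the budget.
\item[\phragmen{} (\ph).] Each voter earns money at unit rate. When the supporters of an unfunded project that still fits in the budget jointly hold its cost, the project is funded and their balances drop to zero.
\item[\equalshares{} (\eq).] Each voter $v$ starts with balance $b_v=B/n$. An unfunded project $c$ is affordable at $\rho$ if $\sum_{v:c\in A(v)}\min(b_v,\rho)=\cost(c)$. In each round, the rule funds a project affordable at some $\rho$ with $\rho/\cost(c)$ as small as possible, and charges each supporter $\min(b_v,\rho)$. It stops when nothing is affordable.
\end{description}
We allow \eq{} to be combined with any completion method that leaves exhaustive outcomes unchanged. This covers completion by \ph{} and the method used in Wieliczka \citep{Source}.

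The utility of voter $v$ from $W$ is $u_v(W)=\cost(A(v)\cap W)$. Let $S$ be a nonempty group of voters who all approve every project in a set $T\not\subseteq W$, and let $c$ be a cheapest project in $T\setminus W$. We say that the pair $(S,T)$ is \emph{underserved} by $W$ if $u_v(W)+\cost(c)\leq\cost(T)$ for all $v\in S$.

\begin{definition}
A set $W$ satisfies \emph{EJR up to any project (EJR-x)} if every underserved pair has $|S|<n\cost(T)/B$. For $\eps\in(0,1]$, it satisfies \emph{$\eps$-EJR-x} if every underserved pair has
\[
|S|<(1+\eps)\cdot\frac{n\cost(T)}{B+1}.
\]
A rule satisfies these properties if all its outcomes do.
\end{definition}

\noindent
\equalshares{} satisfies EJR-x \citep{BFLMP23}, and in committee elections EJR-x is the usual EJR of \citet{ABCEFW17}. The denominator $B+1$ is that of the Droop quota. Thanks to it, $\eps$-EJR-x with $\eps=1/B$ is exactly EJR-x.

\section{The Margin and How to Track It}\label{sec:margin}

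A \emph{singleton voter for $p$} is one who approves only $p$. By $E+\ell p$ we mean instance $E$ with $\ell$ more such voters. By $\dist(E,E')$ we mean the smallest number of voter additions and deletions that turn $E$ into $E'$ (so rewriting a ballot counts as two steps).

\begin{definition}
Let $f$ be a rule and let $p$ be a losing project in instance $E$. We define:
\begin{align*}
\sadd_E(p)&=\min\{\ell : p\in f(E+\ell p)\},\\
\margin_E(p)&=\min\{\dist(E,E') : p\in f(E')\}.
\end{align*}
\end{definition}

\noindent
The first quantity is the measure of \citet{Source}. The second is a margin of victory in the sense used for election audits \citep{MRSW11,Xia12}, taken from the point of view of one project. Clearly, $\margin_E(p)\leq\sadd_E(p)$.

\begin{definition}
A rule $f$ is \emph{singleton-monotone} if $p\in f(E)$ always implies $p\in f(E+p)$. It is \emph{$C$-faithful} if for every instance $E$ and every losing project $p$, the value $\sadd_E(p)$ is finite and at most $C\cdot\margin_E(p)$.
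\end{definition}

\noindent
Here $C$ may depend on the projects and the budget, but not on the voters. Singleton monotonicity is the one-candidate case of support monotonicity with population increase \citep{SF19}.

\subsection{The Standard Rules}

Exact computation of margins and bribery costs is known to be hard for sequential rules \citep{BFJK23,FGK26}, as is reasoning about their internal ties \citep{JF23}. We need a gap version of these results. We build instances where a few ballots can resolve the early ties in any way, and where $p$ is funded exactly if these choices solve an NP-hard problem. Every other route to funding $p$ needs a large number of voters.

\begin{theorem}\label{thm:hard}
For each of \av, \ph, and \eq:
\begin{enumerate}
\item There are fixed projects and a fixed budget for which $\sadd_E(p)/\margin_E(p)$ can grow linearly with $n$.
\item For all constants $\alpha,\delta>0$, approximating $\margin_E(p)$ within a factor of $m^\alpha n^{1-\delta}$ is NP-hard, even if $K\leq2m$.
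\end{enumerate}
\end{theorem}

\subsection{A Criterion for Faithfulness}

To build faithful rules, we use a potential that measures the dissatisfaction left by the outcome. It should move slowly with the ballots, ignore singleton voters for winners, and register singleton voters for losers.

\begin{lemma}\label{lem:potential}
Let $f$ be a rule, let $\Phi$ be a real function on instances, and let $\Lambda,\eta>0$. Suppose that for all instances $E,E'$, projects $p$, and integers $\ell\geq1$:
\begin{itemize}
\item[(P1)] $|\Phi(E)-\Phi(E')|\leq\Lambda\cdot\dist(E,E')$;
\item[(P2)] if $p\in f(E)$, then $\Phi(E+\ell p)\leq\Phi(E)$;
\item[(P3)] if $p\notin f(E+\ell p)$, then $\Phi(E+\ell p)\geq\Phi(E)+\eta\ell$;
\item[(P4)] $\Phi(E+\ell p)$ has an upper bound that does not depend on $\ell$.
\end{itemize}
Then $f$ is singleton-monotone and $(2\Lambda/\eta+1)$-faithful.
\end{lemma}

\begin{proof}
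By (P3) and (P4), $p$ is funded in $E+\ell p$ for all large $\ell$. Now let $p\in f(E')$ and $d=\dist(E,E')$, and suppose that $p\notin f(E+\ell p)$. By (P3), (P1), and (P2), in this order,
\[
\eta\ell\leq\Phi(E+\ell p)-\Phi(E)\leq\Phi(E'+\ell p)-\Phi(E')+2\Lambda d\leq2\Lambda d.
\]
For $d=0$ this excludes $\ell=1$, which is singleton monotonicity. For $d\geq1$ it shows that $p$ is funded with $\ell=\lfloor2\Lambda d/\eta\rfloor+1\leq(2\Lambda/\eta+1)d$.
\end{proof}

For example, PAV chooses a size-$k$ committee $W$ that minimizes $\sum_v(H_{\min(|A(v)|,k)}-H_{|A(v)\cap W|})$, where $H_j$ is the $j$-th harmonic number. This minimum is a potential with $\Lambda=H_k$ and $\eta=1$, so PAV is $(2H_k+1)$-faithful. PAV satisfies EJR \citep{ABCEFW17}, but it is NP-hard to compute \citep{AGGMMW15}. In committee elections \av{} is even $1$-faithful, because one voter changes the score difference between $p$ and any other project by at most one.

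\section{The Rules and How to Compute Them}\label{sec:rules}

\begin{table}[t]
\centering\small
\begin{tabular}{r|cccc}
\toprule
rule & EJR-x & time & singleton-mon. & faithfulness factor\\
\midrule
\av, \ph & no & poly. & yes & unbounded\\
\eq & yes & poly. & no & unbounded\\
PAV (committees) & yes & NP-hard & yes & $O(\log k)$\\
\midrule
\firstsuccess & yes & poly. & yes & not claimed\\
\minpenalty{} (committees) & yes & poly. & yes & $O(k^5\log m)$\\
\minpenalty & $\eps$ & poly., also in $K,1/\eps$ & yes & $O(K^3\eps^{-2}\log\frac{2mK}{\eps})$\\
Theorem~\ref{thm:opt} & $\eps$ & exponential & yes & $O(K/\eps)$\\
\bottomrule
\end{tabular}
\caption{The rules that we compare. The entry $\eps$ stands for $\eps$-EJR-x. The guarantees of \minpenalty{} assume a good table, which a random one is with high probability.}\label{tab:rules}
\end{table}

Our rules, summarized in Table~\ref{tab:rules}, perform many runs of one greedy procedure and then choose among the results. The procedure is a variant of the Greedy Justified Candidate Rule of \citet{BP23} (see also \citealp{SEL17}). Choosing the best of several runs without losing monotonicity is an idea from mechanism design \citep{MN08,BKV05}.

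The closest work on stability is that of \citet{KSS25}, who randomize the same greedy rule so that its output distribution changes slowly with the ballots. We need a different kind of guarantee. Once our table is drawn the rule is deterministic, so its outcome has to jump somewhere. We must ensure that at every jump, in every profile, each project that drops out can be brought back by a few singleton voters of its own.

\subsection{Runs}\label{sec:runs}

We call a voter \emph{broad} if she approves at least two projects. A \emph{scheme} consists of a finite set of positive \emph{levels} and a positive threshold $\theta(x)$ for each \emph{test} $x$. There is a test $(L,c)$ of size $L$ for each level $L$ and project $c$, and a test $(*,c)$ of size $\cost(c)$ for each project $c$. The \emph{run} of a scheme on an instance starts with $W=\emptyset$ and has two stages.

\begin{description}
\item[Stage 1.] Go through the levels $L$ in decreasing order and, for each of them, through the projects $c\notin W$ in the tie-breaking order. Test $(L,c)$ counts the \emph{broad} supporters $v$ of $c$ with $u_v(W)+\cost(c)\leq L$. If the count is at least $\theta(L,c)$, the test \emph{passes} and $c$ joins $W$.
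\item[Stage 2.] List the projects outside $W$ by nonincreasing cost (using the tie-breaking order for equal costs), and go through the list once. If the current project $c$ and all those after it fit together in the remaining budget, add them all and stop. Otherwise perform test $(*,c)$, which counts \emph{all} supporters $v$ of $c$ with $u_v(W)=0$. If the count is at least $\theta(*,c)$, the test passes and $c$ joins $W$.
\end{description}
The run is aborted as soon as $\cost(W)>B$. If this never happens, it \emph{succeeds} and its outcome is the final set $W$. Two runs are \emph{identical} if they perform the same tests with the same results.

The point of this design is that singleton voters for $p$ take part in a single test, and this test is the last chance for $p$ to be funded. We can ignore them in Stage~1 because they never belong to an underserved pair with $|T|\geq2$.

\begin{lemma}\label{lem:run}
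Fix a scheme and an instance $E$ with $n$ voters.
\begin{itemize}
\item[(a)] If there is $q>n/(B+1)$ such that $\theta(x)\geq q\cdot\size(x)$ for all tests $x$, then the run succeeds.
\item[(b)] The outcome $W$ of a successful run is exhaustive.
\item[(c)] Let $(S,T)$ be underserved by this outcome, and let $c$ be a cheapest project in $T\setminus W$. If $|T|=1$, then $|S|<\theta(*,c)$. If $|T|\geq2$, then $|S|<\theta(L,c)$ for every level $L\geq\cost(T)$. In particular, each $c\notin W$ has fewer than $\theta(*,c)$ singleton voters.
\item[(d)] If the run on $E$ succeeds and funds $p$, or if the run on $E+\ell p$ succeeds and does not fund $p$, then these two runs are identical.
\end{itemize}
\end{lemma}

\subsection{A Singleton-Monotone Rule}

Under \equalshares, a new voter lowers everyone's endowment, which can rearrange all the purchases. We avoid this by not letting the rule look at $n$. For a positive integer $N$, consider the scheme with levels $B/N,2B/N,\ldots,B$ and thresholds $\theta(x)=\size(x)\cdot N/B$. The rule \firstsuccess{} tries $N=1,2,\ldots$ and returns the outcome of the first successful run.

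\begin{theorem}\label{thm:first}
For arbitrary costs, \firstsuccess{} runs in polynomial time, is exhaustive, satisfies EJR-x, and is singleton-monotone.
\end{theorem}

\subsection{A Faithful Rule}\label{sec:main}

A run can change completely when one of its counts crosses a threshold. Our remedy is to keep many runs with slightly different thresholds, and to penalize a run gradually as it approaches such a crossing. By the time it changes, another run has taken over. We also penalize each run for the singleton voters that it leaves empty-handed, which gives every project some influence over the moment of each takeover.

\paragraph{Parameters.}
Let $1/\eps$ be a positive integer and put $\eta=\eps/10$. The levels are $\cmin(1+\eta)^j$ for $j=0,1,\ldots$, up to the first one that is at least $B$. Let $X$ be the resulting set of tests, and let $D$ be the smallest power of two with $D\geq2(K+2)$. We set:
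\[
h=1+\lceil\log_2|X|\rceil,\qquad \gamma=\frac{\eta}{4KDh},\qquad G=\frac{10K}{\gamma}.
\]
A \emph{scale} is a number $N=\frac12(1+\eta)^j$ with $j\in\{0,1,\ldots\}$; it plays the role of a guess for $n$. A \emph{row} $\xi$ assigns to each test $x$ a value $\xi_x\in\{\frac1{Dh},\frac2{Dh},\ldots,1\}$, and a \emph{table} is a list of rows. A scale and a row define the scheme with thresholds
\begin{equation}\label{eq:thresholds}
\theta(x)=\frac NB\cdot\size(x)\cdot(1+\eta\xi_x).
\end{equation}

\paragraph{Penalties.}
Let $n_2(E)$ be the number of broad voters in $E$, and let $\sigma_E(W)$ be the number of singleton voters for projects outside $W$. The \emph{clearance} $\mu_E(N,\xi)$ is the minimum of $3N-n_2(E)$ and of the distances between the count and the threshold in all the tests that the run performs on $E$. The pair $(N,\xi)$ is \emph{admissible} if $n_2(E)\leq3N$ and the run succeeds. If it is admissible and has outcome $W$, its \emph{penalty} is
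\begin{equation}\label{eq:penalty}
\Psi_E(N,\xi)=N+\eta\,\sigma_E(W)+G\cdot\max\{0,\ \gamma N-\mu_E(N,\xi)\}.
\end{equation}

\begin{definition}
Given a table, \minpenalty{} returns the outcome of an admissible pair $(N,\xi)$ with the smallest penalty, where $N$ is any scale and $\xi$ is a row of the table. Ties go to the smaller scale and then to the earlier row.
\end{definition}

\noindent
The minimum exists because all pairs with $N>n$ are admissible by Lemma~\ref{lem:run}(a), and $\Psi_E(N,\xi)\geq N$. The first term of the penalty keeps the thresholds low, which gives proportionality. The second term gives (P3). The third one gives (P1), provided that there always is a run to take over.

\begin{definition}
A table is \emph{good} if for every instance $E$ and every scale $N$ with $n_2(E)\leq2N$, some row $\xi$ of the table has $\mu_E(N,\xi)\geq\gamma N$.
\end{definition}

\begin{lemma}\label{lem:table}
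There is a randomized algorithm that, given the costs, $B$, $\eps$, and a positive integer $\lambda$, outputs a table that is good with probability at least $1-2^{-\lambda}$. The size of the table and the running time are polynomial in $m$, $K$, $1/\eps$, $\lambda$, and $\log B$.
\end{lemma}

\noindent
Random thresholds are a standard way to make algorithms replicable \citep{ILPS22}, and short lists of canonical outputs were studied by \citet{DPVV23}. In our proof we charge near-ties to passed tests, of which there are few, much as in the sparse vector technique \citep{DNRRV09}. To cover infinitely many profiles with one table, we replace each profile by a small sample \citep[cf.][]{BLR08} and take a union bound over the samples, in the style of \citet{Adl78}.

\begin{theorem}\label{thm:main}
With a good table, \minpenalty{} is exhaustive, satisfies $\eps$-EJR-x, is singleton-monotone, and is $C$-faithful for
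\[
C=O\!\left(\frac{K^3}{\eps^2}\log\frac{2mK}{\eps}\right).
\]
Its outcome and all the values $\sadd_E(p)$ can be computed in time polynomial in the sizes of the instance and the table, $K$, and $1/\eps$. In particular, for committee elections and $\eps=1/k$, the table from Lemma~\ref{lem:table} gives, with probability at least $1-2^{-\lambda}$, a polynomial-time rule that satisfies EJR and is singleton-monotone and $O(k^5\log m)$-faithful.
\end{theorem}

\noindent
For general costs, $\eps=1/B$ gives exact EJR-x, but then the running time and the factor are polynomial in $B$. The randomness can be removed under a standard hardness assumption (Appendix~\ref{app:table}).

The theorem has two further consequences for information packages. The published numbers are stable under small counting errors, and they approximate the margin of victory of the whole election, which is the quantity that an audit needs.

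\begin{corollary}\label{cor:audit}
Consider \minpenalty{} with a good table, and put $\sadd_E(p)=0$ for funded projects. Then $|\sadd_E(p)-\sadd_{E'}(p)|\leq C\cdot\dist(E,E')$ for all $E$, $E'$, and $p$. Moreover, if some project loses in $E$, the smallest $\sadd_E(p)$ over the losing projects is within a factor of $C$ of the distance from $E$ to the nearest instance with a different outcome.
\end{corollary}

\subsection{The Best Possible Factor}

For general costs, a polynomial dependence on $K$ is necessary regardless of running time. The reason is that a cheap project with a small following can block an expensive one, whose supporters then have to dilute this following.

\begin{theorem}\label{thm:opt}
Let $\eps\in(0,1]$.
\begin{enumerate}
\item There is a deterministic exponential-time rule that is exhaustive, satisfies $\eps$-EJR-x, is singleton-monotone, and is $O(K/\eps)$-faithful.
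\item For each integer $K\geq2$ there are two projects and a budget, with $B/\cmin=K$, for which every $C$-faithful rule that satisfies $\eps$-EJR-x has $C\geq(K-1)/2$.
\end{enumerate}
\end{theorem}

\section{Future Work}\label{sec:future}

We have shown that a proportional rule can be efficient and still tell losing projects, up to a factor independent of the electorate, how close they were. The most useful next step would be to lower this factor, ideally to $O(\log k)$ for committees, and to find a good table without randomness. For general costs, we do not know if exact EJR-x is compatible with a factor polynomial in $K$ and $m$ alone.

Our rules were designed for one measure, and they give up some virtues of \equalshares. For example, they may fund an unapproved project in order to be exhaustive. Further, \equalshares{} is monotone under cost reductions, although its usual completion is not \citep{FMNS26}. It would be interesting to find a polynomial-time EJR rule that is monotone under singleton voters, added approvals, and cost reductions at once, so that any combination of these actions is safe for a proposer.

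\appendix

\section{Additional Material for Section~\ref{sec:margin}}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For each rule we take an instance $I$ of an NP-hard problem, with a parameter $r\leq|I|$, and an integer $M\geq10r$. We build a PB instance $E$ with $n=M\cdot\mathrm{poly}(|I|)$ voters and a losing project $p$. The projects and the budget do not depend on $M$, and we ensure that:
\begin{itemize}
\item[(i)] if $I$ is a yes-instance, then $\margin_E(p)\leq r$;
\item[(ii)] if $I$ is a no-instance, then $\margin_E(p)>M/10$;
\item[(iii)] in both cases, $\sadd_E(p)>M/10$.
\end{itemize}
The first claim follows from (i) and (iii), by fixing a yes-instance and letting $M$ grow. The second one follows from (i) and (ii), because some $M$ polynomial in $|I|$ satisfies $r\cdot m^\alpha n^{1-\delta}<M/10$. Below, $E'$ is any instance with $d=\dist(E,E')\leq M/10$.

\paragraph{Construction for \av.}
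We adapt a reduction of \citet{BFJK23}. In the NP-hard \textsc{Sized Subset Sum} problem we ask if some $r\geq1$ of the given positive integers $a_1,\ldots,a_s$ sum up to $t$. We may assume that $r\leq s$ and that the first $r$ integers do not sum up to $t$. Let $Q=1+t+\sum_ja_j$. There are projects $y_j$ of cost $2Q+a_j$, with ties broken by index, a project $z$ of cost $Q+1$, and a project $p$ of cost $Q$. The budget is $(2r+1)Q+t$, so $K\leq2m$. There are three groups of $M$ voters, who approve all the projects, all except $p$, and all except $p$ and $z$, respectively.

In $E'$, the rule considers all the $y_j$ first, then $z$, and then $p$. It funds the first $r$ projects $y_j$ that it meets. If their integers sum up to $t'$, then $Q+t-t'<2Q$ money remains, so no further $y_j$ fits. If $t'<t$, then $z$ is funded and $p$ no longer fits. If $t'>t$, neither of them fits. If $t'=t$, only $p$ fits. Hence $p$ is funded exactly if $t'=t$, which gives (ii). Singleton voters for $p$ do not reorder the $y_j$, so $p$ loses in $E$ and (iii) holds. One singleton voter for each member of a solution gives (i).

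\paragraph{Construction for \ph{} and \eq.}
We reduce from \textsc{3-Sat}. The formula has $r$ variables and $t\geq4$ clauses, each with three distinct literals, and we may assume that the all-true assignment does not satisfy it. Let $Q=1000rt$. There is a project for each literal, a project $z_j$ for each clause $j$, and the project $p$. Ties favor positive literals. The voters are as follows:
\begin{itemize}
\item For each variable, $QM$ voters approve its two literals.
\item For each literal $y$ and each clause $j$, there are $4M$ voters who approve $y$. They also approve $z_j$ if $y$ occurs in clause $j$.
\item There are $QM$ voters who approve $p,z_1,\ldots,z_t$, and $10M$ voters who approve only $p$.
\end{itemize}
Thus each literal has $(Q+4t)M$ supporters, each $z_j$ has $(Q+12)M$, and $p$ has $(Q+10)M$. Every project costs $Q$, and the budget is $B=n/M=(r+1)Q+8rt+10$. Exactly $r+1$ projects fit in it, and $K\leq m$.

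\paragraph{Offers.}
We analyze both rules on $E'$ at once. For \eq, we rescale money so that each of the $n'$ voters starts with $1$; a project then costs $\kappa=QMn'/n$. For \ph, we rescale money and time so that a project costs $\kappa=QM$. In both cases $|\kappa-QM|\leq d$.

For $\tau\in[0,1]$, the \emph{offer} of voter $v$ at $\tau$ is $\min(b_v,\tau)$ under \eq. Under \ph, it is the time from her last payment (or from the start) until $\tau$, and zero if this is negative. A project is \emph{ready at $\tau$} if its supporters offer at least $\kappa$ in total. As long as there is room in the budget and some unfunded project is ready at some $\tau\leq1$, both rules fund a project that is ready at the smallest $\tau$. This will be the case in each of the first $r+1$ rounds.

Put $\tau(w)=\kappa/((Q+w)M)$, and note that $\tau(w)\leq1$ for $w\geq1$. No project has more than $(Q+4t+0.1)M$ supporters, so every purchase takes place at some $\tau\geq\tau(4t+0.1)\geq1-5t/Q\geq0.995$. Hence a voter who has already paid offers at most $0.005$. A \emph{fresh} voter, who has not paid yet, offers $\tau$.

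\paragraph{The First $r$ Rounds.}
Suppose that so far only literals have been funded, and that neither literal of some variable is among them. Each literal of this variable has at least $(Q+15.9)M$ fresh supporters, so it is ready at $\tau(14)$. Projects $p$ and $z_j$ have at most $(Q+12.1)M$ supporters each, so they are not. The negation of a funded literal is offered at most $(0.005Q+4t+0.1)M<\kappa$, even at $\tau=1$. So the first $r$ rounds fund the literals of a truth assignment.

\paragraph{The Last Round.}
Project $p$ has at least $(Q+9.9)M$ fresh supporters and at most $(Q+10.1)M$ supporters in total. So it is ready at $\tau(9)$, but not at $\tau(11)$. If clause $j$ is falsified, then $z_j$ has at least $(Q+11.9)M$ fresh supporters and is ready at $\tau(11)$. If clause $j$ is satisfied, then at $\tau(9)$ project $z_j$ is offered at most
\[
\tau(9)\cdot(Q+8.1)M+0.005\cdot12M<\tau(9)\cdot(Q+9)M=\kappa.
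\]
Thus $p$ is funded in round $r+1$ exactly if the assignment satisfies the formula. After this round the outcome is exhaustive. This gives (ii).

If we add no voters, or only singleton voters for $p$, the ties lead to the all-true assignment. So $p$ loses in $E$ and (iii) holds. Finally, given a satisfying assignment, we add one singleton voter for each of its $r$ literals. Each of them then becomes ready before its negation, which gives (i).
\end{proof}

\section{Additional Material for Section~\ref{sec:rules}}

\subsection{Runs and \firstsuccess}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
(a) When test $x$ passes for project $c$, we charge each counted voter $\cost(c)/(q\cdot\size(x))$. This collects at least $\cost(c)$. We claim that no voter is charged more than $1/q$ in total.

A voter charged in Stage~2 pays $1/q$. She had utility zero, so she was not charged before, and afterwards her utility is positive, so she is not charged again. For a voter charged only in Stage~1, let $L$ be the level of her last charge. All her earlier charges were at levels at least $L$, and the projects that she was charged for cost at most $L$ in total. So she pays at most $1/q$.

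Hence the projects that pass tests cost at most $n/q<B+1$ in total and, by integrality, at most $B$. Projects are added without a test only if they fit, so the run succeeds.

(b) If $W\neq P$, let $c$ be the last project on the list of Stage~2 that is not in $W$. All the later projects were added, and $c$ did not fit together with them, so $\cost(W)+\cost(c)>B$. Every other project outside $W$ comes earlier on the list, so it costs at least $\cost(c)$.

(c) As $c\notin W$, all the tests for $c$ were performed and none passed. Utilities only grow during the run. If $T=\{c\}$, then all members of $S$ have utility zero, so $(*,c)$ counted them. If $|T|\geq2$, then they are broad and have $u_v(W)+\cost(c)\leq\cost(T)\leq L$, so $(L,c)$ counted them. The last claim is the case where $S$ consists of the singleton voters for $c$.

(d) The added voters are counted only by test $(*,p)$, so the two runs can differ only if this test passes on $E+\ell p$ and is performed without passing on $E$. Then the run on $E+\ell p$ funds $p$ and the run on $E$ does not, which contradicts each of the two assumptions.
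\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
By Lemma~\ref{lem:run}(a) with $q=n/B$, the run for $N=n$ succeeds. So the rule stops at some $N\leq n$ and takes polynomial time. Its outcome is exhaustive by Lemma~\ref{lem:run}(b).

Suppose that $(S,T)$ is underserved and $|S|\geq n\cost(T)/B$. Then $\cost(T)\leq B$, so $t=\lceil N\cost(T)/B\rceil$ is at most $N$, and it is also at most $|S|$. If $|T|\geq2$, then $tB/N\geq\cost(T)$ is a level with threshold $t$. If $T=\{c\}$, then $\theta(*,c)\leq t$. Both cases contradict Lemma~\ref{lem:run}(c).

Now let $p$ be funded in $E$, by the run for $N$. By Lemma~\ref{lem:run}(d), this run is identical on $E+p$, so on $E+p$ the rule stops at some $N'\leq N$. If the run for $N'$ did not fund $p$, it would be identical on $E$, again by Lemma~\ref{lem:run}(d). It would thus succeed on $E$, which forces $N'=N$ and contradicts the choice of $p$.
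\end{proof}

\subsection{\minpenalty}

Throughout this section the table is good, $f$ is \minpenalty, and $\Phi(E)$ is the smallest penalty on $E$. We use that for every $y\geq1/2$ there is a scale in $(y,(1+\eta)y]$. The first lemma says that we can always switch to a run that succeeds with large clearance, at a bounded price.

\begin{lemma}\label{lem:switch}
Let $W$ be a feasible set and let $E$ be an instance.
\begin{itemize}
\item[(a)] If $N'$ is a scale with $n_2(E)\leq2N'$ and the run of $(N',\xi)$ succeeds for every row $\xi$, then $\Phi(E)\leq\eta\sigma_E(W)+(1+\eta)^2N'$.
\item[(b)] If $a\geq1/2$, $n_2(E)\leq a$, and each project outside $W$ has at most $a$ supporters, then $\Phi(E)\leq\eta\sigma_E(W)+2Ka$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The table has a row $\xi$ with $\mu_E(N',\xi)\geq\gamma N'$. The pair $(N',\xi)$ is admissible; let $W'$ be its outcome. By Lemma~\ref{lem:run}(c) and \eqref{eq:thresholds}, each $c\in W\setminus W'$ has fewer than $(1+\eta)N'\cost(c)/B$ singleton voters. Since $\cost(W)\leq B$, we get $\sigma_E(W')\leq\sigma_E(W)+(1+\eta)N'$. The last term of \eqref{eq:penalty} vanishes, so
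\[
\Phi(E)\leq N'+\eta\sigma_E(W')\leq\eta\sigma_E(W)+(1+\eta+\eta^2)N'.
\]

(b) Take a scale $N'\in(Ka,(1+\eta)Ka]$. Every test has size at least $\cmin$, so every threshold at this scale is at least $N'/K>a$. Hence only members of $W$ can pass tests, and all the runs at this scale succeed. Also $n_2(E)\leq a\leq2N'$. We apply (a) and use $(1+\eta)^3\leq2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The outcome is exhaustive by Lemma~\ref{lem:run}(b). For an instance $E$, let $(N,\xi)$ be the pair that the rule chooses, let $W=f(E)$, and let $\mu=\mu_E(N,\xi)$.

\paragraph{Proportionality.}
Let $y=nB/(B+1)$, so that $y\geq n/2\geq1/2$, and take a scale $N_0\in(y,(1+\eta)y]$. By Lemma~\ref{lem:run}(a) with $q=N_0/B$, all the runs at this scale succeed. Further, $n_2(E)\leq n\leq2N_0$. So Lemma~\ref{lem:switch}(a) gives
\[
N+\eta\sigma_E(W)\leq\Phi(E)\leq\eta\sigma_E(W)+(1+\eta)^2N_0,
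\]
and therefore
\begin{equation}\label{eq:scale}
N\leq(1+\eta)^3\cdot\frac{nB}{B+1}.
\end{equation}
Let $(S,T)$ be underserved. If $\cost(T)\geq B+1$, the required bound follows from $|S|\leq n$. Otherwise $\cmin\leq\cost(T)\leq B$, so there is a level between $\cost(T)$ and $(1+\eta)\cost(T)$. By Lemma~\ref{lem:run}(c), \eqref{eq:thresholds}, and \eqref{eq:scale}, for either size of $T$ we have
\[
|S|<(1+\eta)^2\,\frac{N\cost(T)}B\leq(1+\eta)^5\,\frac{n\cost(T)}{B+1}.
\]
As $(1+\eta)^5\leq e^{\eps/2}\leq1+\eps$, the outcome satisfies $\eps$-EJR-x.

\paragraph{Property (P1).}
Let $d=\dist(E,E')$. We show that $\Phi(E')\leq\Phi(E)+\Lambda d$ for $\Lambda=G+2K+\eta$, which suffices by symmetry. When we move from $E$ to $E'$, the values of $n_2$, of $\sigma(W)$, and of each count (for a given current set) change by at most $d$.

If $d<\mu$, then by induction over the tests the run of $(N,\xi)$ is identical on $E'$. The pair stays admissible, and its clearance is at least $\mu-d$. So its penalty grows by at most $(G+\eta)d$.

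If $d\geq\mu$, then the pair was already heavily penalized on $E$. Indeed, since $G\gamma=10K$,
\[
\Phi(E)\geq\eta\sigma_E(W)+G(\gamma N-\mu)\geq\eta\sigma_E(W)+10KN-Gd.
\]
In $E$, each project outside $W$ has at most $3N$ broad supporters, by admissibility. It has fewer than $(1+\eta)N$ singleton voters, by Lemma~\ref{lem:run}(c). Hence Lemma~\ref{lem:switch}(b) applies to $E'$ and $W$ with $a=5N+d$, and gives
\[
\Phi(E')\leq\eta\sigma_E(W)+\eta d+10KN+2Kd\leq\Phi(E)+\Lambda d.
\]

\paragraph{Property (P2).}
Let $p\in W$. By Lemma~\ref{lem:run}(d), the run of $(N,\xi)$ is identical on $E+\ell p$. The values of $n_2$ and $\sigma(W)$ do not change. The only count that may change is that of $(*,p)$. If this test is performed, it passes on $E$, so raising its count moves it away from the threshold. Thus the pair is admissible for $E+\ell p$ and its penalty does not grow.

\paragraph{Property (P3).}
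Suppose that on $E+\ell p$ the rule chooses a pair $(N',\xi')$, whose outcome $W'$ does not contain $p$. By Lemma~\ref{lem:run}(d), its run is identical on $E$, so the pair is admissible for $E$. Test $(*,p)$ does not pass on $E+\ell p$, so lowering its count moves it away from the threshold. Hence the clearance on $E$ is at least that on $E+\ell p$. Since $\sigma_E(W')=\sigma_{E+\ell p}(W')-\ell$, we get $\Phi(E)\leq\Phi(E+\ell p)-\eta\ell$.

\paragraph{Property (P4).}
Lemma~\ref{lem:switch}(b), applied to $E+\ell p$, the set $\{p\}$, and $a=n$, gives $\Phi(E+\ell p)\leq(2K+\eta)n$.

\paragraph{The Factor and the Running Time.}
By Lemma~\ref{lem:potential}, the rule is singleton-monotone and $C$-faithful for $C=2\Lambda/\eta+1=O(K^2Dh/\eta^2)$. We have $D=O(K)$ and $|X|=O(m\log(2K)/\eps)$, so $h=O(\log(2mK/\eps))$. This gives the stated bound.

By \eqref{eq:scale}, it suffices to examine the $O(\log(2n)/\eps)$ scales up to $2n$. For each of them we perform one run per row, with rational numbers of polynomial length. By (P3) and the bound in (P4), $p$ is funded once $\ell\geq(2K/\eta+1)n$. So we can find $\sadd_E(p)$ by binary search over this range.

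For committee elections we have $K=B=k\leq m$, and $\eps=1/k$ turns $\eps$-EJR-x into EJR.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:audit}]
Let $\ell=\sadd_{E'}(p)$. Project $p$ is funded in $E'+\ell p$, which is at distance $d=\dist(E,E')$ from $E+\ell p$. By faithfulness, $\sadd_E(p)\leq\ell+Cd$, and the first claim follows by symmetry. For the second one, no exhaustive set is a proper subset of another. So the outcome changes exactly if some losing project gets funded, and the distance in question is the smallest $\margin_E(p)$ over the losing projects.
\end{proof}

\subsection{Drawing the Table}\label{app:table}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
We split the $Dh$ possible values of $\xi_x$ into $h$ blocks of $D$ consecutive values, numbered from the lowest to the highest. To draw a row, we do the following independently for each test. We pick block $1$ with probability $2^{1-h}$ and block $b\geq2$ with probability $2^{b-1-h}$, and then we pick a value from this block uniformly. Each block $b\geq2$ is exactly as likely as all the lower blocks together. The table consists of $mZ+\lambda$ independent rows, where
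\[
Z=\lceil49m^2(m+h)/\gamma^2\rceil.
\]
Its size is polynomial, as required.

\paragraph{One Row and One Count Function.}
The normalized threshold $\theta(x)/N$ does not depend on $N$, and any two of its possible values differ by at least $\eta/(KDh)=4\gamma$. A \emph{count function} $F$ assigns a real number $F(x,W)$ to each test $x$ and each set $W\subseteq P$. We can run a row on $F$, by letting test $x$ pass when $F(x,W)$ is at least the normalized threshold, where $W$ is the current set. A performed test is \emph{close} if these two numbers differ by less than $2\gamma$. A row is \emph{safe} for $F$ if its run has no close test. We claim that, for each fixed $F$, a random row is safe with probability at least $1/2$.

The tests come in a fixed order and each is performed at most once. Condition on the values drawn for the tests before $x$. They determine whether $x$ is performed and, if so, the number $F(x,W)$. At most one value of $\xi_x$ makes $x$ close. If this value lies in block $1$, its probability is $2^{1-h}/D\leq1/(D|X|)$. If it lies in a block $b\geq2$, then every value from a lower block makes the test pass, so its probability is at most $1/D$ times the probability of passing. Summing over the tests,
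\[
\mathbb E[\text{number of close tests}]\leq\frac{1+\mathbb E[\text{number of passed tests}]}{D}.
\]
A run passes at most $K+1$ tests, because it is aborted once the budget is exceeded. So the right-hand side is at most $(K+2)/D\leq1/2$, which proves the claim.

\paragraph{Samples.}
Whether a voter is counted by test $x$ at set $W$ depends only on her approval set. A \emph{sample} is a sequence of $Z$ approval sets. Its count function maps $(x,W)$ to $7m$ times the fraction of the sample that $x$ counts at $W$. There are $2^{mZ}$ samples. For each of them, the probability that no row of the table is safe for its count function is at most $2^{-mZ-\lambda}$. So with probability at least $1-2^{-\lambda}$, every sample has a safe row. We show that in this case the table is good.

\paragraph{From Instances to Samples.}
Fix an instance $E$ and a scale $N$ with $n_2(E)\leq2N$. We remove the voters who approve nothing, and for each project we keep at most $\lceil3N\rceil$ of its singleton voters. This affects only tests $(*,c)$ whose counts remain at least $3N>\theta(*,c)$. So it changes no run at scale $N$, and it can only bring counts closer to thresholds. It thus suffices to bound these distances for the remaining voters. As $N\geq1/2$, we have $\lceil3N\rceil\leq5N$, so at most $2N+5mN\leq7mN$ voters remain. Let $F$ be their counts, divided by $N$.

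Consider the distribution that gives probability $1/(7mN)$ to the approval set of each remaining voter, and the rest of the probability to the empty set. Draw a sample from it, and let $\hat F$ be its count function. Then $\mathbb E[\hat F(x,W)]=F(x,W)$ and, by Hoeffding's inequality,
\[
\Pr\big[|\hat F(x,W)-F(x,W)|>\gamma\big]\leq2\exp\!\Big(-\frac{2Z\gamma^2}{49m^2}\Big)\leq2e^{-2(m+h)}.
\]
There are at most $2^{m+h-1}$ pairs $(x,W)$, so some sample has $|\hat F-F|\leq\gamma$ on all of them. Let $\xi$ be a row that is safe for this sample. By induction over the tests, its runs on $\hat F$ and $F$ are identical, and on $F$ each performed test is at distance at least $\gamma$ from its normalized threshold. Finally, $3N-n_2(E)\geq N\geq\gamma N$. Altogether, $\mu_E(N,\xi)\geq\gamma N$.
\end{proof}

\noindent
The proof only needs the table to contain a safe row for each sample. A row is generated from polynomially many fair bits, and for a fixed sample a polynomial-size circuit decides if these bits give a safe row. \citet{IW97} showed that if some language in $\mathrm{DTIME}(2^{O(t)})$ needs circuits of size $2^{\Omega(t)}$ on all large input lengths $t$, then in time polynomial in $s$ one can list strings that include an accepted input of every size-$s$ circuit that accepts at least half of its inputs. Under this assumption, a good table can therefore be computed deterministically within the time bound of Lemma~\ref{lem:table}.

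\subsection{The Best Possible Factor}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Upper bound.} Let $\nu_E(W)$ be the largest value of $|S|\cdot B/\cost(T)$ over the pairs underserved by $W$, or zero if there are none. Put $\eta=\eps/4$. The rule returns an exhaustive set $W$ that minimizes $\nu_E(W)+\eta\sigma_E(W)$, and $\Phi(E)$ is this minimum.

For fixed $W$ and $T$, adding or deleting one voter changes the size of the largest underserved group by at most one. As $\cost(T)\geq\cmin$, property (P1) holds with $\Lambda=K+\eta$. A singleton voter for $p\in W$ changes neither $\nu(W)$ nor $\sigma(W)$. This gives (P2), and also (P4), because some exhaustive set contains $p$. A singleton voter for $p\notin W$ does not decrease $\nu(W)$ and increases $\sigma(W)$ by one, which gives (P3). By Lemma~\ref{lem:potential}, the rule is singleton-monotone and $O(K/\eps)$-faithful.

For proportionality, let $q=(1+\eps/2)n/(B+1)$, and consider the scheme with levels $1,2,\ldots,\cost(P)$ and thresholds $q\cdot\size(x)$. By Lemma~\ref{lem:run}, its run gives an exhaustive set $W_0$ with $\nu_E(W_0)<qB$. So the chosen set $W$ has
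\[
\nu_E(W)<qB+\eta n\leq(1+\eps)\cdot\frac{nB}{B+1},
\]
which is $\eps$-EJR-x.

\emph{Lower bound.} Let $B=K$, let project $p$ cost $K$, and let project $r$ cost $1$. Consider a $C$-faithful rule that satisfies $\eps$-EJR-x. As the add-singletons measure is finite, $p$ is funded in some instance $E'$, say with $n'$ voters. Let $E=E'+dr$. If
\[
d\geq\frac{2(n'+d+\ell)}{K+1},
\]
then in $E+\ell p$ the $d$ singleton voters for $r$ force the rule to fund $r$, so $p$ does not fit. For large $d$, it follows that $p$ loses in $E$ and that $\sadd_E(p)>d(K-1)/2-n'$. On the other hand, $\margin_E(p)\leq d$. Letting $d$ grow, we get $C\geq(K-1)/2$.
\end{proof}

\end{document}
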